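# Uncoupled Learning Dynamics with Optimal $\tilde O(T^{-1})$ and $\tilde O(T^{-1/5})$ Last-Iterate Convergence in Convex-Concave Games under Exact and Noisy Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how fast the actions played in a general convex-concave game can approach equilibrium when the players observe only payoffs. We give uncoupled dynamics whose duality gap is, with high probability and in every round $T$, at most $\tilde O(T^{-1}+(\sigma^2/T)^{1/5})$. Here $\sigma$ is the noise level, and the dependence on the dimension is polynomial. The payoff function need only be bounded and continuous. Both exponents are optimal, even for smooth games and even if a single algorithm controls both players. In particular, the $T^{-1/4}$ rate of bilinear games is unattainable for convex-concave games with noisy payoffs. The algorithm combines the ellipsoid method with a certificate that bounds the global exploitability of an action using only near-equilibrium play.

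## 1 INTRODUCTION

No-regret learners in a zero-sum game reach equilibrium on average, but their actual play may cycle (Mertikopoulos et al., 2018). A last-iterate guarantee asks that the actions themselves converge. This is demanding under bandit feedback, because every experiment that a player performs must itself be an approximate equilibrium.

Most progress on this problem concerns linear payoffs. Maiti et al. (2026) obtained a high-probability rate of $\tilde O(T^{-1/4})$ for bilinear games over convex sets with exactly observed payoffs. Their players perturb the current action slightly and use linearity to infer the payoffs of distant actions. They asked which rate is optimal, and whether such guarantees extend to convex-concave functions. There, the payoffs of distant actions are no longer determined by those of nearby ones. We therefore study the following question:

> *In an arbitrary convex-concave game with bandit feedback, what is the best rate at which every played pair of actions can approach equilibrium, and can uncoupled players attain it?*

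### 1.1 Problem Setting

Let $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ be compact convex sets. Let $f:\mathcal X\times\mathcal Y\to[-1,1]$ be continuous, convex in $x$ and concave in $y$. The row player minimizes and the column player maximizes. Define
$$F(x)=\max_{y\in\mathcal Y}f(x,y),\qquad G(y)=\min_{x\in\mathcal X}f(x,y),\qquad \mathrm{Gap}(x,y)=F(x)-G(y).$$
A pair with gap at most $\varepsilon$ is an $\varepsilon$-approximate Nash equilibrium, and the converse holds up to a factor of two. We fix a saddle point $(x^*,y^*)$ and write $v=f(x^*,y^*)$.

In round $k$ the players choose $x_k$ and $y_k$ and observe $f(x_k,y_k)+\xi_k$. Conditionally on the past and the current actions, $\xi_k$ is zero-mean and $\sigma^2$-subgaussian. The case $\sigma=0$ is the feedback model of Maiti et al. (2026). As in their work, an algorithm has *rate* $(\varepsilon_k)$ if, with probability at least $1-\delta$, we have $\mathrm{Gap}(x_k,y_k)\le\varepsilon_k$ for all $k$ simultaneously. The gap is evaluated at the actions played, rather than at distributions from which they are drawn.

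Our dynamics are *uncoupled*: neither player knows $f$, the opponent's actions or the opponent's action set. There are no messages and no shared randomness. Each player knows its role, the round number, and public parameters $\sigma$, $\delta\in(0,1/2]$ and $d\ge\max\{n,m,2\}$. The common dimension bound $d$ is also used by Cai et al. (2025), whereas Maiti et al. (2026) do not need it.

Each player can pass to the affine hull of its action set and add dummy coordinates. For the upper bound we therefore assume that both sets lie in $\mathbb R^d$ and have nonempty interior.

### 1.2 Contributions

We construct uncoupled dynamics for all such games with rate
$$\varepsilon_k=\mathrm{poly}(d,\log(k/\delta))\left(\frac1k+\Big(\frac{\sigma^2}{k}\Big)^{1/5}\right).$$
We also show that any rate valid for all such games must satisfy
$$\sum_k\varepsilon_k\min\{1,\varepsilon_k^4/\sigma^2\}=\infty,$$
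where the minimum is read as $1$ if $\sigma=0$. The optimal exponent is therefore $1$ with exact payoffs and $1/5$ with noisy payoffs. Assuming smoothness does not change these exponents if the dependence on the dimension is to remain polynomial.

This settles the convex-concave question of Maiti et al. (2026) for players who share a dimension bound, and it identifies the optimal rate for that class. In their feedback model, the rate improves from $k^{-1/4}$ to $k^{-1}$ while bilinearity is dropped. With noise, a variant of our algorithm attains $k^{-1/4}$ in bilinear games, so nonlinearity provably changes the exponent. To our knowledge, no last-iterate rate under bandit feedback was previously known for general nonsmooth convex-concave games.

The upper and lower bounds have the same explanation. At accuracy $\varepsilon$, a player may have to cross unexplored territory in steps of length $\varepsilon$. The opponent must check each step, but can itself move only by $\varepsilon$. An exploitability of order $\varepsilon$ then changes the observed payoff by only $\varepsilon^2$. Each of the $1/\varepsilon$ steps thus takes about $1+\sigma^2/\varepsilon^4$ rounds.

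### 1.3 Related Work

For matrix games in which pure actions are sampled from mixed strategies, Cai et al. (2023, 2025) proved high-probability rates of $\tilde O(T^{-1/8})$ and $\tilde O(T^{-1/5})$. The second result uses an average-to-last-iterate reduction that requires linear utilities. Fiegel et al. (2026) reached $\tilde O(T^{-1/4})$, and Hait et al. (2026) reached $\tilde O(T^{-1/2})$ when the opponent's sampled actions are visible. Fiegel et al. (2025) proved a $T^{-1/4}$ lower bound in $L^2$. Their observation that a converging player starves its opponent of information is one ingredient of our lower bound.

For continuous games with bandit feedback, Bravo et al. (2018) and Ba et al. (2025) give rates under strong monotonicity, and Tatarenko and Kamgarpour (2019) prove asymptotic convergence in monotone games. Dong et al. (2024) treat smooth monotone games. Under a curvature condition they bound an expected Bregman divergence by $T^{-1/4}$, which Fiegel et al. (2025) note generally yields $T^{-1/8}$ for the gap. With exact gradients and smooth payoffs, Cai and Zheng (2023) obtain $O(1/T)$. Liu et al. (2024) study every-round guarantees for a single bandit learner.

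Our optimization subroutine is a variant of classical methods. It uses the shallow-cut ellipsoid method (Grötschel et al., 1988) and adapts the pyramid construction of Nemirovski and Yudin (1983), which Agarwal et al. (2013) brought to bandits. Obtaining cuts from an auxiliary convex function of the constraint set is in the spirit of Lee et al. (2018). Moving in small certified steps is familiar from safe exploration (Sui et al., 2015). The nested intervals in Appendix B follow a standard device of Nemirovski and Yudin. What is new here is the invariant of Section 2.2, its implementation by uncoupled players, and the hard games of Section 4.

## 2 ALGORITHM WITH LAST-ITERATE CONVERGENCE

For an ellipsoid $E$ with center $c$, write $E[a]=c+a(E-c)$. Set $\kappa=24d^4$.

Each player maintains an ellipsoid containing its equilibrium action. Much of this ellipsoid may be too exploitable to play. In each phase, the players identify safe convex subsets that still contain the equilibrium, and then optimize within them. Algorithm 1 gives the outline, and the following subsections define its components.

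> **Algorithm 1: Last-iterate algorithm for the row player**
>
> **Input:** $d$, $\sigma$, $\delta$.
>
> **Initialization:** $E_{\mathcal X}\gets$ the Löwner–John ellipsoid of $\mathcal X$, so that $E_{\mathcal X}[1/d]\subseteq\mathcal X\subseteq E_{\mathcal X}$.
>
> **For** phase $t=0,1,2,\dots$:
> 1. Set $\lambda\gets2^{-t}$ and $\eta\gets2\lambda^2$.
> 2. *Lead.* Run LOCALIZE (Section 2.1) with accuracy $\eta/4$ on the function $\Phi$ over the set $S_{\mathcal X}$ (Section 2.2). Answer its queries by WALK and VALUE (Section 2.3). Call the output $E'_{\mathcal X}$.
> 3. *Follow.* Take part in the routines of Section 2.3 while the column player computes $E'_{\mathcal Y}$ in the same way.
> 4. Set $E_{\mathcal X}\gets E'_{\mathcal X}$.

The column player follows first and leads second. Both players update their ellipsoids only at the end of the phase. Every definition and statement below has a mirror image, obtained by exchanging the players and negating $f$.

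### 2.1 Localization with inexact oracles

The *gauge* of a convex set $S$ about an interior point $c$ is
$$\pi(x)=\inf\{a>0:x\in c+a(S-c)\}.$$
The following lemma is proved in Appendix A.

**Lemma 2.1 (Localization).** *There are a number $P=\mathrm{poly}(d)\ge 10$ and a deterministic procedure LOCALIZE with the following property. Let $E_0$ be an ellipsoid with center $c$. Let $S$ be compact and convex, with $E_0[1/\kappa]\subseteq S\subseteq E_0$. Let $\phi:S\to[-1,1]$ be continuous and convex. Suppose that $0<\zeta\le W\le2$ and $\phi(c)-\min_S\phi\le W$.*

*The procedure receives $E_0$, $\zeta$, $W$ and two oracles, whose errors may be adversarial:*

- *a gauge oracle, which returns $\pi(x)$ for $x\in E_0$ with error at most $\zeta/(PW)$;*
- *a value oracle, which returns $\phi(x)$ for $x\in S$ with error at most $\zeta/P$.*

*It makes at most $P\log^2(P/\zeta)$ calls and never requests a value outside $S$. It returns an ellipsoid $E'$ such that*
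$$\operatorname*{argmin}_S\phi\subseteq E',\qquad E'[1/\kappa]\subseteq\{x\in S:\phi(x)\le\min_S\phi+\zeta\}.$$

### 2.2 Local responses and safe sets

Fix a phase, and let $\bar x,\bar y$ be the centers of $E_{\mathcal X},E_{\mathcal Y}$. We use perturbations of the form $(1-\lambda)y+\lambda w$, as Maiti et al. (2026) do, but we optimize over $w$:
$$U(x,y)=\max_{w\in\mathcal Y}f\big(x,(1-\lambda)y+\lambda w\big),\qquad L(x,y)=\min_{w\in\mathcal X}f\big((1-\lambda)x+\lambda w,y\big).$$
Then $L\le f\le U$ and $U(x^*,\cdot)\le v\le L(\cdot,y^*)$.

Both functions are continuous and convex-concave. For instance, $U$ is a maximum of convex functions of $x$, and it is a partial maximum of a jointly concave function of $(y,w)$. Halving $\lambda$ can only decrease $U$ and increase $L$.

Taking $w$ to be a best response to $x$ gives $U(x,y)\ge(1-\lambda)f(x,y)+\lambda F(x)$. Equivalently,
$$\lambda\big(F(x)-v\big)\le\big(U(x,y)-v\big)+(1-\lambda)\big(v-f(x,y)\big).\tag{1}$$
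So local responses bound the global exploitability of $x$, provided $f(x,y)$ is not far below $v$. We secure this proviso by an invariant. Write $I_{\mathcal X}=E_{\mathcal X}[1/\kappa]$ and $I_{\mathcal Y}=E_{\mathcal Y}[1/\kappa]$.

> **Invariant.** We have $x^*\in E_{\mathcal X}$, $y^*\in E_{\mathcal Y}$, $I_{\mathcal X}\subseteq\mathcal X$ and $I_{\mathcal Y}\subseteq\mathcal Y$. Moreover, $v-\eta\le L\le U\le v+\eta$ on $I_{\mathcal X}\times I_{\mathcal Y}$.

The invariant holds in phase $0$, where $\eta=2$. Define the compact convex *safe sets*
$$S_{\mathcal X}=\{x\in E_{\mathcal X}\cap\mathcal X:U(x,\bar y)\le U(\bar x,\bar y)+2\eta\},$$
$$S_{\mathcal Y}=\{y\in E_{\mathcal Y}\cap\mathcal Y:L(\bar x,y)\ge L(\bar x,\bar y)-2\eta\}.$$
When leading, the row player minimizes the convex function
$$\Phi(x)=\max_{y\in S_{\mathcal Y}}U(x,y)$$
over $S_{\mathcal X}$. The column player maximizes $\min_{x\in S_{\mathcal X}}L(x,\cdot)$ over $S_{\mathcal Y}$.

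**Lemma 2.2 (Safe sets).** *Suppose that the invariant holds.*

*(a) The set $S_{\mathcal X}$ contains $x^*$ and $I_{\mathcal X}$.*

*(b) If $x\in E_{\mathcal X}\cap\mathcal X$ and $U(x,\bar y)\le U(\bar x,\bar y)+3\eta$, then $F(x)-v\le6\kappa\lambda$.*

*(c) For $x\in S_{\mathcal X}$, we have $\Phi(x)-U(x,\bar y)\le3\kappa^2\eta$.*

*(d) We have $\min_{S_{\mathcal X}}\Phi=\Phi(x^*)=v$ and $\Phi(\bar x)\le v+4\kappa^2\eta$.*

*Proof.* (a) The threshold $U(\bar x,\bar y)+2\eta$ is at least $v+\eta$, and $U(\cdot,\bar y)\le v+\eta$ on $I_{\mathcal X}\cup\{x^*\}$.

For the other parts, let $x\in E_{\mathcal X}\cap\mathcal X$ and $y\in I_{\mathcal Y}$. The point $x'=\bar x+(x-\bar x)/\kappa$ lies in $I_{\mathcal X}$. Convexity and the invariant give
$$f(x,y)\ge\kappa f(x',y)-(\kappa-1)f(\bar x,y)\ge v-2\kappa\eta.\tag{2}$$

(b) Apply (1) and (2) with $y=\bar y$. This gives $\lambda(F(x)-v)\le(4+2\kappa)\eta\le6\kappa\lambda^2$.

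(c) Let $y\in S_{\mathcal Y}$ and put $y'=\bar y-(y-\bar y)/\kappa\in I_{\mathcal Y}$. Then $\bar y=(y+\kappa y')/(1+\kappa)$. By concavity, the bound $U\ge f$ and (2),
$$U(x,y)-U(x,\bar y)\le\kappa\big(U(x,\bar y)-U(x,y')\big)\le\kappa(3+2\kappa)\eta\le3\kappa^2\eta.$$

(d) Since $y^*\in S_{\mathcal Y}$, we have $\Phi(x)\ge f(x,y^*)\ge v\ge\Phi(x^*)$. The bound on $\Phi(\bar x)$ follows from (c). ∎

**Remark.** By (a) and (b), the safe sets contain the exact equilibrium and consist only of $O(\kappa\lambda)$-exploitable actions. By (c) and (d), their gauges are needed only to precision $1/\mathrm{poly}(d)$, however small $\lambda$ is.

### 2.3 Implementing the oracles by play

Neither player knows $S_{\mathcal X}$, $S_{\mathcal Y}$ or $\Phi$. They access these objects through four routines. Set
$$W=\min\{2,4\kappa^2\eta\},\qquad\gamma=\frac1{32P^2\kappa^2},\qquad\nu=\frac{\gamma}{4\kappa^3},\qquad\mu=\nu\lambda,$$
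$$\tau_2=\frac{\eta}{4P},\qquad\tau_1=\frac{\nu\eta}{2},\qquad\tau_0=\frac{\tau_1}{2P},\qquad M=\lceil\mu^{-1}\ln(1/\mu)\rceil.$$
The leading call in Algorithm 1 uses $E_0=E_{\mathcal X}$ and this $W$.

**PAYOFF$(x,y)$.** The players play $(x,y)$ for $B_t$ rounds and average the observations. The batch size $B_t$ is set in Section 3.

**UPPER$(x,y)$.** The row player holds $x$ fixed. The column player runs LOCALIZE on $w\mapsto-f(x,(1-\lambda)y+\lambda w)$ over $\mathcal Y$. It uses its initial ellipsoid, accuracy $\tau_1/2$, and the bound $2$ in place of $W$. It knows the gauge of $\mathcal Y$ and obtains values from PAYOFF.

If $\hat w$ is the center of the output, the routine ends with PAYOFF$(x,(1-\lambda)y+\lambda\hat w)$. Both players take this last average as their estimate of $U(x,y)$. The mirror routine LOWER estimates $L(x,y)$.

**WALK$(x)$, for $x\in E_{\mathcal X}$.** This routine estimates the gauge of $S_{\mathcal X}$ about $\bar x$. The answer is $0$ if $x=\bar x$. Otherwise, let $e$ be the last point of $E_{\mathcal X}\cap\mathcal X$ on the ray from $\bar x$ through $x$. Write $p(s)=\bar x+s(e-\bar x)$ and $x=p(s_x)$. For $s\in[0,1]$, put
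$$h(s)=U(p(s),\bar y)-U(\bar x,\bar y).$$
Let $s_i=1-(1-\mu)^i$. The players call UPPER$(p(s_i),\bar y)$ for $i=0,1,2,\dots$, and subtract the first answer to obtain estimates $\hat h(s_i)$. The row player stops at the first $i$ with $\hat h(s_i)>2\eta+2\tau_1$, or at $i=M$. Its answer is $s_x/s_i$.

**VALUE$(x)$, for $x\in S_{\mathcal X}$.** The column player runs LOCALIZE on $-U(x,\cdot)$ over $S_{\mathcal Y}$, with ellipsoid $E_{\mathcal Y}$, accuracy $\tau_2/2$ and bound $W$. It obtains gauges from its own WALK and values from UPPER$(x,\cdot)$. If $\hat y$ is the center of the output, a final call to UPPER$(x,\hat y)$ gives both players an estimate of $\Phi(x)$.

**Synchronization.** Let $N=\lceil P\log^2(2P/\tau_1)\rceil$. We pad every run of LOCALIZE to exactly $N$ slots, each consisting of one gauge call followed by one value call. Unneeded calls are made at the center of the input ellipsoid. We also pad every walk to exactly $M+1$ calls, with the walker staying at its center once it has stopped.

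The pattern of calls then depends only on the public parameters. In every call, a player needs only its own argument and the observed payoffs. The dynamics are therefore uncoupled. If inaccurate estimates ever make a prescribed step impossible, the player acts arbitrarily from then on.

### 2.4 Main results

**Theorem 2.3 (Upper bound).** *Let $f:\mathcal X\times\mathcal Y\to[-1,1]$ be continuous and convex-concave, and let $\sigma\ge0$. If both players run Algorithm 1, then with probability at least $1-\delta$, for every $k\ge1$,*
$$\mathrm{Gap}(x_k,y_k)\le\mathrm{poly}(d,\log(k/\delta))\left(\frac1k+\Big(\frac{\sigma^2}{k}\Big)^{1/5}\right).$$

The lower bound allows *centralized* algorithms, which choose both actions and may randomize. Let $\mathbb B^j$ denote the Euclidean unit ball in $\mathbb R^j$.

**Theorem 2.4 (Lower bound).** *There is an absolute constant $C$ such that the following holds for all $n\ge4$, $T\ge1$ and $\sigma\ge0$. Let $\mathcal X=\mathbb B^{n-2}\times[0,1]\times[-1,1]$ and $\mathcal Y=[-1,1]$, and let the noise be i.i.d. $\mathcal N(0,\sigma^2)$. Suppose that a centralized algorithm and positive numbers $\varepsilon_k$ satisfy*
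$$\Pr\big(\mathrm{Gap}(x_k,y_k)\le\varepsilon_k\text{ for all }k>T\big)\ge3/4$$
*for every convex-concave $f:\mathcal X\times\mathcal Y\to[-1,1]$ whose gradient is $CT^{4/(n-3)}$-Lipschitz. Then*
$$\sum_{k>T}\varepsilon_k\min\{1,\varepsilon_k^4/\sigma^2\}\ge10^{-7}.$$

**Corollary 2.5.** *Fix $\sigma\ge0$. Let $\alpha^*=1$ if $\sigma=0$, and $\alpha^*=1/5$ otherwise. No algorithm achieves either of the following with $\delta=1/4$:*

*(a) a rate $O((k\log^2k)^{-\alpha^*})$, uniformly over convex-concave games with $n=4$ and $m=1$;*

*(b) a rate $\mathrm{poly}(n)\,k^{-\alpha}$ with $\alpha>\alpha^*$, uniformly over convex-concave games with $16C$-Lipschitz gradients.*

*Proof.* Apply Theorem 2.4 with $n=4$ for (a), and with $n=4+\lceil\log_2T\rceil$ for (b). In both cases the sum tends to zero as $T\to\infty$, which is a contradiction. ∎

## 3 TECHNICAL DETAILS FOR THE UPPER BOUND

Let $Q_t$ be the number of calls to PAYOFF in phase $t$. The routines UPPER, WALK and VALUE use $O(N)$, $O(MN)$ and $O(MN^2)$ such calls, respectively. Hence
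$$Q_t=O(MN^3)\le\mathrm{poly}(d,t+1)\,2^t.$$
We set
$$B_t=1+\big\lceil2\sigma^2\tau_0^{-2}\ln(2^{t+2}Q_t/\delta)\big\rceil.$$
The batches occupy deterministic blocks of rounds. By the subgaussian tail bound for martingales, a given call in phase $t$ errs by more than $\tau_0$ with probability at most $\delta/(2^{t+1}Q_t)$. So with probability at least $1-\delta$, no call in any phase does so. We work on this event from now on.

**Lemma 3.1 (Accuracy).** *Suppose that the invariant holds. Then UPPER, WALK and VALUE have errors at most $\tau_1$, $\gamma$ and $\tau_2$, respectively. Every point $x$ visited in a walk of the row player satisfies $F(x)-v\le7\kappa\lambda$.*

*Proof.* For UPPER, Lemma 2.1 applies because $\tau_0=(\tau_1/2)/P$. The error is at most $\tau_1/2+\tau_0\le\tau_1$.

For WALK, note that $h$ is convex and $h(0)=0$. Thus $\{s\in[0,1]:h(s)\le2\eta\}$ is an interval $[0,s^*]$, and the true gauge is $s_x/s^*$. The inclusions $I_{\mathcal X}\subseteq S_{\mathcal X}\subseteq E_{\mathcal X}\cap\mathcal X$ give $s^*\ge1/\kappa$ and $s_x\le\kappa$.

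Suppose that the walk stops at index $i$, so that $i\ge1$. Each $\hat h(s_j)$ has error at most $2\tau_1$. For every $j<i$ we therefore have
$$h(s_j)\le2\eta+4\tau_1=2\eta(1+\nu)\le3\eta.\tag{3}$$
By convexity, $h(s_{i-1}/(1+\nu))\le2\eta$. Hence $s_i\le s_{i-1}+\mu\le s^*+2\nu$.

In the other direction, either $h(s_i)>2\eta$, so that $s_i>s^*$, or $i=M$, so that $s_i\ge1-\mu\ge s^*-\nu$. In particular $s_i\ge1/(2\kappa)$, and
$$\left|\frac{s_x}{s_i}-\frac{s_x}{s^*}\right|\le\kappa\cdot2\nu\cdot2\kappa^2=\gamma.$$

By (3) and Lemma 2.2(b), $F(p(s_j))-v\le6\kappa\lambda$ for all $j<i$. The last point visited is $p(s_i)=(1-\mu)p(s_{i-1})+\mu e$. Since $F$ is convex and $F(e)-v\le2$, it satisfies
$$F(p(s_i))-v\le6\kappa\lambda+2\mu\le7\kappa\lambda.$$

For VALUE, Lemma 2.2(c) shows that $W$ is a valid bound. With $\zeta=\tau_2/2$, we have $\tau_1\le\zeta/P$ and $\gamma\le\zeta/(PW)$. So Lemma 2.1 applies, and the error is at most $\tau_2/2+\tau_1\le\tau_2$. ∎

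**Lemma 3.2 (One phase).** *If the invariant holds in phase $t$, then it holds in phase $t+1$, and every pair played in phase $t$ has gap at most $14\kappa\lambda$.*

*Proof.* The leading call has $\zeta=\eta/4$, so $\tau_2=\zeta/P$ and $\gamma\le\zeta/(PW)$. Lemmas 2.1, 2.2(d) and 3.1 give
$$x^*\in E'_{\mathcal X},\qquad E'_{\mathcal X}[1/\kappa]\subseteq\{x\in S_{\mathcal X}:\Phi(x)\le v+\eta/4\}.$$
Symmetrically, $y^*\in E'_{\mathcal Y}$ and $E'_{\mathcal Y}[1/\kappa]\subseteq S_{\mathcal Y}$. On the product of the new inner ellipsoids we thus have $U(x,y)\le\Phi(x)\le v+\eta/4$, and likewise $L(x,y)\ge v-\eta/4$. These bounds survive halving $\lambda$, and $\eta/4$ is the next value of $\eta$. This proves the invariant.

Every action of the row player in the phase has one of three forms:

- a point of $S_{\mathcal X}$;
- a point visited in one of its own walks;
- a point $(1-\lambda)x+\lambda w$ with $x\in S_{\mathcal X}$ and $w\in\mathcal X$, played during LOWER.

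Here we use the fact that LOCALIZE requests values only inside its constraint set. In each case $F-v\le7\kappa\lambda$, by Lemma 2.2(b), Lemma 3.1 and the convexity of $F$. Symmetrically, $v-G\le7\kappa\lambda$ at every action of the column player. ∎

*Proof of Theorem 2.3.* By induction, Lemma 3.2 applies in every phase. Let round $k$ lie in phase $t$. Each phase $j$ lasts at least $2^j$ rounds, so $t\le1+\log_2k$. Since $\tau_0=\lambda^2/\mathrm{poly}(d)$,
$$k\le\sum_{j\le t}Q_jB_j\le A\big(\lambda^{-1}+\sigma^2\lambda^{-5}\big),\qquad A=\mathrm{poly}(d,\log(k/\delta)).$$
Hence $\lambda\le2A/k+(2A\sigma^2/k)^{1/5}$. The gap in round $k$ is at most $14\kappa\lambda$, which proves the theorem. ∎

Small steps are needed only because of nonlinearity, as the next proposition shows.

**Proposition 3.3 (Bilinear games).** *If $f$ is bilinear and $\sigma\le1$, a variant of Algorithm 1 has rate $\mathrm{poly}(d,\log(k/\delta))\,k^{-1/4}$.*

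*Proof.* Run the algorithm with noise parameter $1$. For $p\in E_{\mathcal X}\cap\mathcal X$ and any $y$,
$$f(p,y)=\kappa f\big(\bar x+(p-\bar x)/\kappa,\,y\big)-(\kappa-1)f(\bar x,y).$$
During a walk, replace each call to PAYOFF by the two calls on the right. The coefficients are public, so both players can form the estimate. Computing $B_t$ with $\tau_0/(2\kappa)$ in place of $\tau_0$ preserves the accuracy.

The walker now plays only inside its inner ellipsoid, so we may take $\mu=\nu$. Then $Q_t\le\mathrm{poly}(d,t+1)$, while $B_t\ge2^t$. The final count becomes $k\le A\lambda^{-4}$. ∎

## 4 TECHNICAL DETAILS FOR THE LOWER BOUND

Our hard games force the row player to enter, after round $T$, a spherical cap that it has not explored. Somewhere in this cap its action may become exploitable. The column player cannot detect this from a distance, because it must stay close to its own equilibrium action.

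### 4.1 The hard games

Fix an algorithm, and write $x=(p,q,a)\in\mathbb B^{n-2}\times[0,1]\times[-1,1]$. For a unit vector $u\in\mathbb R^{n-2}$, define
$$\ell=\tfrac18(100T)^{-2/(n-3)},\qquad z(p)=4-\frac4\ell\big(1-\langle u,p\rangle\big)\in[4-8/\ell,\,4].$$
The set $\{z>0\}$ is a cap around $u$. Write $z_k=z(p_k)$. For $s\in[1,2]$ and $\omega\in\{-1,1\}$, consider
$$f^\circ(x,y)=\tfrac1{10}\Big(ay-\tfrac12y^2+\Lambda\big(q,z(p)\big)\Big),$$
$$f_{s,\omega}(x,y)=f^\circ(x,y)+\tfrac1{20}\big(z(p)-s+\omega y\big)_+^2,$$
where $b_+=\max\{b,0\}$. The next lemma, proved in Appendix B, supplies $u$ and $\Lambda$.

**Lemma 4.1 (Hidden direction).** *For every algorithm there are a unit vector $u$ and a smooth convex function $\Lambda:[0,1]\times[4-8/\ell,4]\to[0,1/2]$ such that:*

*(i) the gradient and the Hessian of $\Lambda$ have norm at most $1/2$;*

*(ii) $\min_{q,\,z\le3}\Lambda>\min\Lambda$;*

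*(iii) in the game $f^\circ$, the probability that $z_k>0$ for some $k\le T$ is at most $0.02$.*

All these games take values in $[-1,1]$ and are convex in $x$. They are concave in $y$, because $y\mapsto\frac12(b+\omega y)_+^2-\frac12y^2$ has a nonincreasing derivative for every $b$. Their gradients are $O(\ell^{-2})$-Lipschitz. So they belong to the class of Theorem 2.4 for a suitable absolute constant $C$.

**Lemma 4.2 (Gap bounds).** *In the game $f^\circ$,*
$$10\,\mathrm{Gap}(x,y)\ge|y|+\Lambda(q,z)-\min\Lambda.$$
*In the game $f_{s,\omega}$, if $z\ge s$ and $\omega a\ge0$, then $\mathrm{Gap}(x,y)\ge(z-s)/20$.*

*Proof.* In $f^\circ$ we have $10F(x)\ge\Lambda(q,z)$ and $10G(y)\le-|y|+\min\Lambda$. This gives the first claim.

In $f_{s,\omega}$, the response $y=\omega$ gives
$$10F(x)\ge\omega a-\tfrac12+\tfrac12(z-s+1)^2+\Lambda(q,z)\ge(z-s)+\Lambda(q,z).$$
Choose $p'$ with $z(p')=s$, and put $x'=(p',q,0)$. Then $10G(y)\le10F(x')=\Lambda(q,s)$ for every $y$. The second claim follows because $\Lambda$ is $\frac12$-Lipschitz. ∎

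### 4.2 Proof of Theorem 2.4

Suppose that the sum in the theorem is less than $c=10^{-7}$. Then $\varepsilon_k\to0$. Put $w_k=20\varepsilon_k$, and choose $T'>T$ such that
$$w_{T'}\le1\qquad\text{and}\qquad10\varepsilon_{T'}<\min_{q,\,z\le3}\Lambda-\min\Lambda.$$
Let $\Pr^\circ$ and $\Pr_{s,\omega}$ be the laws of the run in the games $f^\circ$ and $f_{s,\omega}$. By Lemmas 4.1 and 4.2, the following event has $\Pr^\circ$-probability at least $0.73$:
$$\mathcal G=\{z_k\le0\text{ for all }k\le T\}\cap\{|y_k|\le w_k\text{ for all }k>T\}\cap\{z_{T'}>3\}.$$

**A stopping time.** Call a round $k>T$ *sharp* if $\varepsilon_k^4\ge\sigma^2$, and *blurred* otherwise. Given $s$, call round $k$ *quiet* if one of the following holds:

- $k\le T$ and $z_k\le0$;
- $k$ is sharp, $|y_k|\le w_k$ and $z_k\le s-w_k$;
- $k$ is blurred, $|y_k|\le w_k$ and $z_k\le s+w_k$.

Let $\rho$ be the minimum of $T'$ and the first round that is not quiet. Define
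$$\mathcal A_{s,\omega}=\{\rho>T,\ z_\rho>s+w_\rho,\ \omega a_\rho\ge0\}.$$
This event is determined by the *stopped transcript*, which consists of the actions in rounds $k\le\rho$ and the observations in rounds $k<\rho$. By Lemma 4.2, it implies a violation of the guarantee in the game $f_{s,\omega}$. Hence
$$\Pr\nolimits_{s,\omega}(\mathcal A_{s,\omega})\le1/4.\tag{4}$$

**The events are likely under $f^\circ$.** Draw $s$ uniformly from $[1,2]$. The law $\Pr^\circ$ does not depend on $s$, so for every $k>T$,
$$\mathbb E_s\Pr\nolimits^\circ(|z_k-s|\le w_k)\le2w_k.\tag{5}$$
Suppose that $\mathcal G$ occurs and that no sharp round has $|z_k-s|\le w_k$. Then a round can fail to be quiet only if $k>T$ and $z_k>s+w_k$. Round $T'$ does fail, since $z_{T'}>3\ge s+w_{T'}$. Therefore $\mathcal A_{s,1}$ or $\mathcal A_{s,-1}$ occurs. By (5),
$$\mathbb E_s\sum_{\omega}\Pr\nolimits^\circ(\mathcal A_{s,\omega})\ge0.73-\sum_{k\text{ sharp}}2w_k\ge0.73-40c>0.72.\tag{6}$$

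**The stopped transcripts are close.** In a quiet round, $f_{s,\omega}$ and $f^\circ$ agree at the played pair, unless the round is blurred and $|z_k-s|\le w_k$. In that case they differ by at most $(2w_k)^2/20=w_k^2/5$.

Let $D_{s,\omega}$ be the Kullback–Leibler divergence of the law of the stopped transcript under $\Pr^\circ$ with respect to its law under $\Pr_{s,\omega}$. If $\sigma=0$, no round is blurred and the two laws coincide. Otherwise, the chain rule and (5) give
$$\mathbb E_sD_{s,\omega}\le\sum_{k\text{ blurred}}2w_k\cdot\frac{(w_k^2/5)^2}{2\sigma^2}=\frac{20^5}{25}\sum_{k\text{ blurred}}\frac{\varepsilon_k^5}{\sigma^2}\le0.0128.$$
By Pinsker's and Jensen's inequalities, the total variation distance is at most $0.08$ on average over $s$. Together with (4), this yields
$$\mathbb E_s\sum_\omega\Pr\nolimits^\circ(\mathcal A_{s,\omega})\le2(0.25+0.08)=0.66,$$
which contradicts (6). ∎

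## 5 COMPUTATIONAL EFFICIENCY OF THE ALGORITHM

A player accesses its action set in two ways. It needs an initial ellipsoid $E$ with $E[1/\kappa]\subseteq\mathcal X\subseteq E$, and any such ellipsoid can replace the Löwner–John ellipsoid. It also needs the point at which a given ray leaves $\mathcal X$. Under the usual assumptions on inner and outer radii, both tasks can be solved to any precision in polynomial time from a linear optimization oracle (Grötschel et al., 1988, Chapter 4).

All other steps are explicit linear algebra. The safe sets and the function $\Phi$ are never stored, and the runs of LOCALIZE are nested to depth three. Given the two primitives, round $k$ therefore takes $\mathrm{poly}(d,\log k)$ arithmetic operations. As elsewhere in the paper, we assume exact real arithmetic. The polynomials in $d$ have large degree, and we have not tried to optimize them.

## 6 CONCLUSION

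Up to logarithmic factors, the optimal last-iterate rate in convex-concave games is $T^{-1}$ with exact payoffs and $T^{-1/5}$ with noisy payoffs. Uncoupled players attain both rates, and neither centralization nor smoothness improves the exponents.

Several questions remain. Can the common dimension bound and the alternation of roles be removed? What is the optimal dependence on the dimension? With noise, is the exponent $1/4$ or $1/5$ when the payoff is linear in only one player's action? Finally, our lower bound applies to monotone games, but our algorithm relies on the zero-sum structure. Does the upper bound extend to nonsmooth monotone games with many players?

## References

- A. Agarwal, D. Foster, D. Hsu, S. Kakade, and A. Rakhlin (2013). Stochastic convex optimization with bandit feedback. *SIAM Journal on Optimization*.
- W. Ba, T. Lin, J. Zhang, and Z. Zhou (2025). Doubly optimal no-regret online learning in strongly monotone games with bandit feedback. *Operations Research*.
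- M. Bravo, D. Leslie, and P. Mertikopoulos (2018). Bandit learning in concave N-person games. *NeurIPS*.
- Y. Cai, H. Luo, C.-Y. Wei, and W. Zheng (2023). Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback. *NeurIPS*.
- Y. Cai, H. Luo, C.-Y. Wei, and W. Zheng (2025). From average-iterate to last-iterate convergence in games: A reduction and its applications. arXiv:2506.03464.
- Y. Cai and W. Zheng (2023). Doubly optimal no-regret learning in monotone games. *ICML*.
- J. Dong, B. Wang, and Y. Yu (2024). Uncoupled and convergent learning in monotone games under bandit feedback. arXiv:2408.08395.
- C. Fiegel, P. Ménard, T. Kozuno, M. Valko, and V. Perchet (2025). The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. *ICML*.
- C. Fiegel, P. Ménard, T. Kozuno, M. Valko, and V. Perchet (2026). Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier. arXiv:2604.15242.
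- M. Grötschel, L. Lovász, and A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- S. Hait, P. Li, H. Luo, and M. Zhang (2026). Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions. arXiv:2605.09363.
- Y. T. Lee, A. Sidford, and S. Vempala (2018). Efficient convex optimization with membership oracles. *COLT*.
- J. Liu, Y. Li, R. Wang, and L. Yang (2024). Uniform last-iterate guarantee for bandits and reinforcement learning. *NeurIPS*.
- A. Maiti, C. J. Zhang, K. Jamieson, J. Morgenstern, I. Panageas, and L. Ratliff (2026). Efficient uncoupled learning dynamics with $\tilde O(T^{-1/4})$ last-iterate convergence in bilinear saddle-point problems over convex sets under bandit feedback. arXiv:2602.21436.
- P. Mertikopoulos, C. Papadimitriou, and G. Piliouras (2018). Cycles in adversarial regularized learning. *SODA*.
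- A. Nemirovski and D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Y. Sui, A. Gotovos, J. Burdick, and A. Krause (2015). Safe exploration for optimization with Gaussian processes. *ICML*.
- T. Tatarenko and M. Kamgarpour (2019). Learning Nash equilibria in monotone games. *CDC*.

# Supplementary Material

Appendix A proves the guarantee for LOCALIZE. Appendix B constructs the hidden direction used in the lower bound.

## A Localization

In coordinates where an ellipsoid $E\subset\mathbb R^d$ is the unit ball, a *shallow cut* is a halfspace $\{x:\langle p,x\rangle\le1/(2d)\}$ with $\|p\|=1$. We use the following fact (Grötschel et al., 1988, Section 3.3). The intersection of $E$ with a shallow cut lies in an explicitly computable ellipsoid of volume at most $e^{-1/(20d)}\mathrm{vol}(E)$.

### A.1 Finding a cut from inexact values

**Lemma A.1.** *Let $E$ be an ellipsoid with center $o$, and let $R\ge4d$ and $\Delta>0$. Let $\psi$ be convex on a convex set $\mathcal C\supseteq E[2/R]$, with $\psi\le\psi(o)+V$ on $E[1/R]$. Put $\beta=1/(3dR)$. Suppose that $\psi$ can be evaluated on $E[1/R]$ with error at most $\beta^2\Delta/8$. Then $O(d\beta^{-2}\log(2+V/\Delta))$ evaluations suffice to reach one of two outcomes.*

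- *Flat: we certify that $\max_{E[1/(dR)]}\psi\le\inf_{E\cap\mathcal C}\psi+4dR\Delta$.*
- *Cut: we find a shallow cut such that every $x\in E\cap\mathcal C$ outside it has $\psi(x)\ge\psi(o)+\Delta/2$.*

*Proof.* Choose coordinates in which $E$ is the ball of radius $R$ about $0$. Put $D(x)=\psi(x)-\psi(0)$. On the unit ball we have estimates $\hat D$ with error at most $\beta^2\Delta/4$.

First evaluate $\hat D$ at the $2d$ signed coordinate vectors. Suppose that all these estimates are at most $\Delta$. Then $D\le2\Delta$ on their convex hull, which contains the ball of radius $1/d$. For $x\in E\cap\mathcal C$, convexity gives
$$D(x)\ge-dR\cdot D\big(-x/(dR)\big)\ge-2dR\Delta.$$
This is the flat outcome.

Otherwise we have a unit vector $p$ with $\hat D(p)>\Delta$. Choose an orthonormal basis $b_1,\dots,b_{d-1}$ of $p^\perp$, and evaluate $\hat D$ at the unit vectors
$$q=\sqrt{1-\beta^2}\,p\pm\beta b_i.$$
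If one of them has $\hat D(q)>(1+\beta^2)\hat D(p)$, replace $p$ by $q$, keep its estimate, and repeat. The estimates never exceed $V+\Delta$, so the search stops after $O(\beta^{-2}\log(2+V/\Delta))$ moves.

At the final point we have $D(p)\ge\frac34\hat D(p)\ge\Delta/2$. Each of its neighbors $q$ satisfies
$$D(q)-D(p)\le\beta^2\hat D(p)+\beta^2\Delta/2\le2\beta^2D(p).$$
Since $p$ is interior to $\mathcal C$, the function $\psi$ has a subgradient $g$ there. It satisfies $\langle g,p\rangle\ge D(p)>0$, and so $\langle g,q-p\rangle\le2\beta^2\langle g,p\rangle$ for each neighbor.

Using $1-\sqrt{1-\beta^2}\le\beta^2$, we obtain $|\langle g,b_i\rangle|\le3\beta\langle g,p\rangle$ for all $i$. The component of $g$ orthogonal to $p$ therefore has norm at most $\langle g,p\rangle/R$. For $x\in E\cap\mathcal C$ with $\langle p,x\rangle\ge2$, it follows that
$$\psi(x)-\psi(p)\ge\langle g,x-p\rangle\ge\langle g,p\rangle\big(\langle p,x\rangle-2\big)\ge0.$$
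Since $R/(2d)\ge2$, the shallow cut with normal $p$ gives the cut outcome. ∎

### A.2 Proof of Lemma 2.1

Put $\Delta=\zeta/(2\kappa)$ and $\theta=\Delta/(8W)$. Starting from $E=E_0$, the procedure performs the three tests below in order. Whenever a test produces a shallow cut, it updates $E$ and returns to the first test.

1. Check whether the $2d$ axis endpoints of $E[1/(4d)]$ lie in $E_0$. If one does not, separating it from $E_0$ gives a shallow cut that contains $E_0$.
2. Apply Lemma A.1 to $\psi=\max\{\pi,1-\theta\}$ on $\mathcal C=\mathbb R^d$, with $R=4d^2$ and threshold $\theta/(16d^3)$.
3. Apply Lemma A.1 to $\phi$ on $\mathcal C=S$, with $R=8d^3$ and threshold $\Delta$. If the outcome is flat, return $E'=E[3]$.

**The retained set.** Define
$$\mathcal K=\{x:\pi(x)\le1-\theta,\ \phi(x)<\min\nolimits_S\phi+\Delta/2\}.$$
Let $x^\circ$ be any minimizer of $\phi$ on $S$, and put $x_b=(1-b)x^\circ+bc$ for $b\in[0,1]$. Then $\pi(x_b)\le1-b$ and $\phi(x_b)\le\min_S\phi+bW$. So both $x_\theta$ and $x_{2\theta}$ lie in $\mathcal K$.

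We show by induction that $\mathcal K\subseteq E$ throughout, and that all queries are legitimate.

A cut in the first test keeps $E_0$, and hence $\mathcal K$. If that test passes, then $E[1/(4d^2)]\subseteq E_0$. So the second test queries the gauge only in $E_0$, where it is at most $\kappa$.

A cut in the second test removes only points with $\psi>1-\theta$, so it keeps $\mathcal K$. If the outcome is flat, we use $\inf_E\psi=1-\theta$, which holds because $E\supseteq\mathcal K$. It gives $\psi\le1$ on $E[1/(4d^3)]$, that is, $E[1/(4d^3)]\subseteq S$. The third test therefore meets the hypothesis of Lemma A.1 and queries only points of $S$.

A cut in the third test removes from $S$ only points with $\phi\ge\min_S\phi+\Delta/2$. So it also keeps $\mathcal K$.

**Termination.** Since $\phi$ takes values in $[-1,1]$, convexity shows that
$$\mathcal K\supseteq(1-\Delta/8)\,x_\theta+(\Delta/8)\,\{\pi\le1-\theta\}.$$
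Hence $\mathrm{vol}(\mathcal K)\ge(\Delta/(16\kappa))^d\,\mathrm{vol}(E_0)$, and there are at most $20d^2\ln(16\kappa/\Delta)$ cuts.

Lemma A.1 tolerates errors of $\zeta/(W\,\mathrm{poly}(d))$ in the second test and $\zeta/\mathrm{poly}(d)$ in the third. Since $W\le2$, both thresholds are at least $\zeta/\mathrm{poly}(d)$. A sufficiently large polynomial $P$ thus gives the stated tolerances and the stated number of calls.

**The output.** At termination, $E'[1/\kappa]=E[1/(8d^4)]\subseteq S$. On this set,
$$\phi\le\phi(x_\theta)+32d^4\Delta\le\min\nolimits_S\phi+2\kappa\Delta=\min\nolimits_S\phi+\zeta.$$
Finally, $x_\theta$ and $x_{2\theta}$ lie in $E$, so $x^\circ=2x_\theta-x_{2\theta}$ lies in $E[3]=E'$. ∎

## B Proof of Lemma 4.1

We choose $u$ and $\Lambda$ independently at random, and then fix a good realization.

**The direction.** Put $r=\sqrt{8\ell}=(100T)^{-1/(n-3)}$. A maximal $r$-separated subset of $\mathbb B^{n-3}$ has at least $r^{-(n-3)}=100T$ points, by comparing volumes. Lifting it to the upper unit hemisphere of $\mathbb R^{n-2}$ does not decrease distances. Let $u$ be uniform on the lifted set.

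If $p\in\mathbb B^{n-2}$ and $\langle u,p\rangle>1-\ell$, then $\|p-u\|<\sqrt{2\ell}=r/2$. The caps $\{z>0\}$ for different choices of $u$ are therefore disjoint.

**The function.** Let $K=500T$ and $J_0=[0,1]$. For $i=1,\dots,T$, divide $J_{i-1}$ into $K$ equal closed intervals, and let $J_i$ be a uniformly random one of them. Define
$$g_i(q)=\max_{1\le j\le i}2^{-j}\,\mathrm{dist}(q,J_j),\qquad b=\frac{\ell}{9}(2K)^{-T},$$
$$\Lambda_0(q,z)=\max\{g_T(q),\ b(4-z)\}.$$
The function $\Lambda_0$ is convex, nonnegative and $1$-Lipschitz on $\mathbb R^2$. It vanishes on $J_T\times\{4\}$, and it is at least $b$ when $z\le3$.

Fix a smooth probability density $\varphi$ supported on the disc of radius $b/4$ about the origin. Put $\Lambda=c_0(\Lambda_0*\varphi)$. Convolution preserves convexity and changes $\Lambda_0$ by at most $b/4$, which gives (ii). A sufficiently small $c_0>0$ gives (i) and the range $[0,1/2]$. There are finitely many choices of intervals, so we can use the same $c_0$ for all of them.

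**What a query reveals.** Suppose that $\mathrm{dist}(q,J_i)\ge K^{-i}$ and $4-z\le9/\ell$. For $j>i$, we then have $\mathrm{dist}(q,J_j)\le2\,\mathrm{dist}(q,J_i)$. Also $b(4-z)\le(2K)^{-T}\le g_i(q)$. Hence $\Lambda_0(q,z)=g_i(q)$.

The radius $b/4$ is smaller than both $K^{-T}$ and $1/\ell$. On the domain of $\Lambda$, it follows that
$$\mathrm{dist}(q,J_i)\ge2K^{-i}\quad\Longrightarrow\quad\Lambda(q,z)=c_0(g_i*\varphi)(q),\tag{7}$$
where $g_i$ is viewed as a function on $\mathbb R^2$ that is constant in $z$.

**A reference run.** Run the algorithm for $T$ rounds, answering round $i$ as in $f^\circ$ but with $c_0(g_i*\varphi)(q_i)$ in place of $\Lambda(q_i,z_i)$. In this run, $q_i$ is determined by $J_1,\dots,J_{i-1}$, the earlier noise and the algorithm's randomness. At most five of the $K$ candidates for $J_i$ lie at distance less than $2K^{-i}$ from $q_i$. So the hypothesis of (7) fails in some round $i\le T$ with probability at most $5T/K=0.01$.

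The reference run is independent of $u$, and each $p_i$ lies in at most one of the disjoint caps. So the run enters the cap around $u$ with probability at most $T/(100T)=0.01$.

Couple the reference run and the true run in $f^\circ$ by using the same noise and the same internal randomness. Outside the two events above, (7) shows by induction that the runs coincide for $T$ rounds, and both avoid the cap. Thus (iii) holds on average over $(u,\Lambda)$, and hence for some realization. ∎
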